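# Inexact Restoration with Unsmoothed Fischer–Burmeister Constraints: Jamming, Corner Turning and Stationarity under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment of Martínez suggests that the convergence theory of Inexact Restoration extends to nonsmooth Fischer–Burmeister constraints, with iterates that follow the curve on which the tangent direction vanishes. We determine what happens with Newtonian restoration and Cauchy tangent steps. On a problem with three variables, the restored points never follow that curve, and the original algorithm jams from a whole open set of starting points. The cause is the summability of the infeasibilities. With vanishing, nonsummable steps, Newtonian restoration instead carries the iterates around the corners of the feasible set. This leads to a method for complementarity-constrained problems that uses first derivatives and one factorization per iteration. Suppose that the feasible set is compact, MPCC-LICQ and a Sard condition hold, the starting point is nearly feasible and the steps are small. Then all limit points are C-stationary. They are M-stationary if the number of Newton steps per restoration tends to infinity or, almost surely, if a coin chooses between two suitable step lengths. A test on the signs of the multipliers makes them strongly stationary.

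**Key Words:** Inexact Restoration, Fischer–Burmeister function, complementarity constraints, M-stationarity, jamming.

## 1 Introduction

An Inexact-Restoration (IR) iteration first improves feasibility and then takes a step on a tangent approximation of the constraints. Optimality is measured by the tangent Cauchy direction $d_{tan}$. The optimality results known to us for these methods [1–5] require differentiable constraints.

In Section 7 of [1], Martínez applies his algorithm to the constraint $\phi(a,b)=0$, where
$$\phi(a,b)=a+b-\sqrt{a^2+b^2}$$
is the Fischer–Burmeister function [6]. The feasible set consists of two half-axes, and $\phi$ is not differentiable at the corner where they meet. He observes convergence to the corner along the curve $d_{tan}=0$, and suggests that his convergence results can be strengthened. In Section 6 of the same paper he proposes a Newtonian restoration for smooth constraints.

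We ask what this Newtonian restoration does at a corner, and what the resulting method converges to. The answer has two parts.

The first part is negative (Theorem 7.1). With Newtonian restoration and Cauchy steps, the algorithm of [1] can jam at a nonstationary point, whatever multipliers and trust-region radii it chooses. Its merit function makes the infeasibilities summable, and near a corner this makes the step lengths summable too.

The second part gives more than following the curve could give. The condition $d_{tan}\to0$ does not even exclude maximizers: for the objective $-a-b$, the direction $d_{tan}$ vanishes along the diagonal. But if a tangent step along the $a$-axis overshoots to $(-1,0)$, the Newton step goes to $(-1/5,2/5)$, near the other branch. Orthogonal projection would return to the corner. We show that, with nonsummable steps, this effect produces M-stationary limit points under the assumptions listed in the abstract (Theorem 5.1). An additional sign test gives strong stationarity (Theorem 6.1). These notions are recalled in Section 3.

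Several other approaches to mathematical programs with complementarity constraints (MPCC) are relevant. The regularization of Scholtes [8] gives C-stationarity, and M-stationarity under second-order conditions. Several relaxations with better first-order guarantees lose them when their subproblems are solved inexactly [9]. Augmented Lagrangian methods that keep complementarity in the subproblems give M-stationarity [10]. Points without feasible first-order descent are reached by active-set subproblems [11], by linear programs with complementarity constraints [12], or by projecting onto the feasible set [13]. For local results on SQP see [14, 22]. The method studied here handles nonlinear constraints with no smoothing or penalty parameter and no subproblem other than a linear system. We know of no earlier method of this kind with these guarantees.

Jamming is classical for nonsmooth descent methods [16], and Leyffer [15] found it in an interior-point method for MPCC. Our scaling and multiplier estimate adapt ideas of [17, 18]. The use of limit curves comes from [19, 20], and escape from unstable points by randomization goes back at least to [21]. The sign test is in the spirit of the approximate active sets of [11].

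Sections 2 and 3 contain the algorithm and the assumptions. Feasibility is proved in Section 4 and stationarity in Sections 5 and 6. Section 7 contains the jamming theorem, and Section 8 gives examples that delimit the theory.

## 2 Description of the Algorithm

Let $x=(x_1,\dots,x_p,w)\in\mathbb R^n$, where $x_i=(a_i,b_i)\in\mathbb R^2$ is called a *pair* and $w\in\mathbb R^q$. The problem is
$$\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad \phi(x_i)=0\ \ (i=1,\dots,p),\quad x\in\Omega, \tag{1}$$
where $h:\mathbb R^n\to\mathbb R^m$ and $\Omega=\{x\mid \ell\le w\le u\}$, with finite bounds $\ell<u$. Slack variables put every MPCC with bounded variables in this form. The Euclidean norm is $|\cdot|$.

For $\xi=(a,b)\ne0$, the Newtonian restoration of [1] for the equation $\phi=0$ is
$$\Gamma(\xi)=\xi-\phi(\xi)\,\nabla\phi(\xi)/|\nabla\phi(\xi)|^2.$$
We set $\Gamma(0)=0$ and $D(\xi)=a-b$.

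For $\sigma>0$ and $0\le s\le1$, we say that $\sigma(1,-s)$ is on *side A* and $\sigma(-s,1)$ is on *side B*. We call $\sigma$ the *size* and $s$ the *slope*. The origin has $\sigma=s=0$ and may be assigned to either side. We use $\nabla\phi(0)=(0,1)$ on side A and $\nabla\phi(0)=(1,0)$ on side B. Every statement about one side has a mirror image for the other. Define
$$\Theta(s)=\frac{\sqrt{1+s^2}-1}{\sqrt{1+s^2}+s},\qquad \mu^*=\Theta(1)=3-2\sqrt2,\qquad r=0.93,\qquad\beta=35 .$$

**Lemma 2.1.**

1. *For all $\xi$ and $j\ge1$, we have $|\Gamma(\xi)|\le|\xi|$, $|\phi(\Gamma(\xi))|\le r|\phi(\xi)|$ and $|\Gamma^j(\xi)-\xi|\le\beta|\phi(\xi)|$.*
2. *$\Gamma(\xi)$ is a nonzero point of side A if $D(\xi)>0$, a nonzero point of side B if $D(\xi)<0$, and zero if $D(\xi)=0$. If $\phi(\xi)\le0$, then $|D(\Gamma(\xi))|\le|D(\xi)|$.*
3. *If $\xi=\sigma(1,-s)$ with $\sigma>0$ and $s\ge0$, then $(1,-\Theta(s))$ spans $\nabla\phi(\xi)^\perp$, and $\Gamma(\xi)$ has slope $\Theta(s)$. The function $\Theta$ is increasing and $\Theta(s)\le s/4$.*

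*Proof.* Let $\rho=|\xi|>0$, $U=\rho-b\ge0$, $W=\rho-a\ge0$ and $N=\sqrt{U^2+W^2}$. Then
$$\nabla\phi=(W,U)/\rho=(1,1)-\xi/\rho,$$
so $\rho/N=1/|\nabla\phi|\le1+\sqrt2$. Since $\langle\nabla\phi,\xi\rangle=\phi$, the point $\Gamma(\xi)$ is the orthogonal projection of $\xi$ onto $\nabla\phi(\xi)^\perp$. Hence $|\Gamma(\xi)|\le|\xi|$ and
$$\Gamma(\xi)=\frac{\rho D}{N^2}\,(U,-W). \tag{2}$$
Direct computation gives
$$U-W=D,\qquad U+W=\rho-\phi,\qquad N^2=D^2+\phi^2=\rho(\rho-2\phi).$$
Item 2 follows from (2) and from $D(\Gamma(\xi))=D\,(\rho-\phi)/(\rho-2\phi)$.

Put $z=|D|/N$. Then $|\phi(\xi)|=N\sqrt{1-z^2}$ and, by (2), $|\phi(\Gamma(\xi))|=\rho z(1-z)$. Therefore
$$|\phi(\Gamma(\xi))|\le(1+\sqrt2)\,z\sqrt{1-z}\,|\phi(\xi)|\le\frac{2(1+\sqrt2)}{\sqrt{27}}|\phi(\xi)|\le r|\phi(\xi)|.$$
One Newton step has length at most $(1+\sqrt2)|\phi|$. Summing a geometric series completes item 1.

In item 3 we have $W/U=\Theta(s)$. For $s=\tan\vartheta$ this equals $(1-\cos\vartheta)/(1+\sin\vartheta)$, which is increasing. Finally, $\Theta(s)=s^2/[(\sqrt{1+s^2}+1)(\sqrt{1+s^2}+s)]$, and the denominator is at least $4s$. □

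Item 1 says that $\Gamma$ satisfies the restoration conditions (5)–(6) of [1] on the whole plane.

For $x\in\Omega$, let $P_i$ be the orthogonal projector onto $\nabla\phi(x_i)^\perp$ and let $\varpi_l=\min\{w_l-\ell_l,\,u_l-w_l\}$. Define the block diagonal matrix
$$S(x)=\operatorname{diag}(|x_1|P_1,\dots,|x_p|P_p,\varpi_1,\dots,\varpi_q).$$
Wherever the inverse exists, define
$$R=Sh'^T(h'Sh'^T)^{-1},\qquad \lambda=-R^T\nabla f,\qquad g=\nabla f+h'^T\lambda . \tag{3}$$
Thus $g$ is a gradient of the Lagrangian, and $R$ is a right inverse of $h'$ that barely moves the pairs close to a corner.

Given $x^k\in\Omega$, the next iterate is computed as follows.

**Algorithm 2.1**

**Step 1.** *Restoration of the pairs.* Choose $j_k\ge1$. Obtain $y^k$ from $x^k$ by replacing each pair $x_i^k$ with $\Gamma^{j_k}(x^k_i)$.

**Step 2.** *Multipliers.* Compute $R$ and $g$ at $y^k$.

**Step 3.** *Tangent direction.* At $y^k$, compute
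$$e_i=-P_ig_i\ \ (i=1,\dots,p),\qquad e_w=P_{[\ell,u]}(w-g_w)-w,\qquad d=e-Rh'e,$$
where $P_{[\ell,u]}$ is the projection onto the box.

**Step 4.** *New point.* Choose $t_k>0$ and set
$$x^{k+1}=y^k-R(y^k)h(y^k)+t_k\,d(y^k).$$

The term $-Rh$ restores the smooth constraints, and $d$ is tangent to all the equality constraints. When $m=0$, we take $R=0$, and $d$ is the direction $d_{tan}$ of [1] with $\eta=1$. There is no merit function. The step lengths may be chosen in any way such that
$$t_k\to0,\qquad \sum_k t_k=\infty. \tag{4}$$

## 3 Assumptions on the Problem

Let $\mathcal F$ be the feasible set of (1). At $x\in\mathcal F$, the *free variables* are the positive $a_i$, the positive $b_i$, and the $w_l$ strictly between their bounds.

A point $x\in\mathcal F$ is *weakly stationary* if, for some $\lambda$, the vector $\gamma=\nabla f(x)+h'(x)^T\lambda$ vanishes on the free variables and satisfies $P_{[\ell,u]}(w-\gamma_w)=w$. Stronger notions restrict the block $(\gamma_a,\gamma_b)$ of every pair that is at the origin:

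- *C-stationarity* requires $\gamma_a\gamma_b\ge0$.
- *M-stationarity* requires that $\gamma_a\gamma_b=0$ or that both components be positive.
- *Strong stationarity* requires $\gamma_a\ge0$ and $\gamma_b\ge0$.

We use the following assumptions.

**A1.** The functions $f$ and $h$ are continuously differentiable, and $h'$ is locally Lipschitz.

**A2.** The set $\mathcal F$ is nonempty and compact.

**A3.** At every $x\in\mathcal F$, the columns of $h'(x)$ that correspond to free variables span $\mathbb R^m$.

**A4.** The values of $f$ at weakly stationary points form a set with empty interior.

Assumption A3 is MPCC-LICQ. Under A3, local minimizers are strongly stationary [7]. Also, $\mathcal F$ splits into finitely many manifolds, one for each pattern of active bounds and zero components, and a weakly stationary point is critical for $f$ on its manifold. So, by Sard's theorem, A3 implies A4 when $f$ and $h$ are of class $C^n$.

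Assumptions A1–A3 are in force through Section 6, and A4 is mentioned when needed. The letter $c$ denotes constants independent of $k$.

**Lemma 3.1.** *There exists $\Delta>0$ such that $R$ and $g$ are defined and continuous on $\mathcal N=\{x\in\Omega\mid\operatorname{dist}(x,\mathcal F)\le\Delta\}$. On this set, $h'R=I$ and $R^Tg=0$. For every $\zeta$, the block of $R\zeta$ for pair $i$ lies in the range of $P_i$ and has norm at most $c|x_i||\zeta|$. Its component for $w_l$ has modulus at most $c\varpi_l|\zeta|$.*

*Proof.* The factor $|x_i|$ makes $S$ continuous on $\Omega$. At a feasible point, $S$ is diagonal and its positive entries correspond exactly to the free variables. By A3, $h'Sh'^T$ is positive definite on $\mathcal F$, and hence near $\mathcal F$. The rest follows from (3) and compactness. □

Fix a pair $i$. Let $\sigma_k$ and $s_k$ be the size and slope of $y_i^k$, and put $\mu_k=\Theta(s_k)\le\mu^*$. Let $v^k=(1,-\mu_k)$ on side A and $v^k=(-\mu_k,1)$ on side B. By Lemmas 2.1 and 3.1,
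$$x_i^{k+1}=y_i^k+\delta_kv^k$$
for a scalar $\delta_k$. We say that step $k$ is *plain* if $\delta_k>-\sigma_k/2$, and *crossing* if $\delta_k<-2\sigma_k$. It is *intermediate* if $\sigma_k>0$ and it is neither plain nor crossing.

**Lemma 3.2.** *We always have $\phi(x_i^{k+1})\le\phi(y_i^k)\le0$. After a crossing step, $y_i^{k+1}$ is a nonzero point of the other side. After a plain step, it is a nonzero point of the same side, and*
$$s_{k+1}\le s_k/2,\qquad |y_i^{k+1}-x_i^{k+1}|\le4\beta s_k|x_i^{k+1}|. \tag{5}$$

*Proof.* Suppose that $y_i^k$ is on side A. Since $(1,1)-\nabla\phi(y_i^k)$ is a unit vector,
$$\phi(x_i^{k+1})\le\langle\nabla\phi(y_i^k),x_i^{k+1}\rangle=\phi(y_i^k)\le0 .$$
Moreover,
$$D(x_i^{k+1})=D(y_i^k)+(1+\mu_k)\delta_k,\qquad D(y_i^k)=\sigma_k(1+s_k)\le2\sigma_k. \tag{6}$$
After a crossing step $D(x_i^{k+1})<0$, and Lemma 2.1 applies.

After a plain step, $x_i^{k+1}=(\sigma_k+\delta_k)(1,-s)$, with $\sigma_k+\delta_k>0$ and
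$$s=\frac{\sigma_ks_k+\delta_k\mu_k}{\sigma_k+\delta_k}.$$
Since $0\le\mu_k\le s_k/4$, we have $0\le s\le2s_k$. Hence $s_{k+1}\le\Theta(2s_k)\le s_k/2$. Finally, $|\phi(1,-s)|\le2s$, and Lemma 2.1 gives the second inequality in (5). □

## 4 Convergence to Feasible Points

Define
$$\epsilon_k=|h(x^k)|+\sum_i|\phi(x_i^k)|,\qquad T_k=\sum_{l<k}t_l .$$

**Theorem 4.1.** *There exists $\bar\epsilon>0$ with the following property. Suppose that $x^0\in\Omega$, $\operatorname{dist}(x^0,\mathcal F)\le\bar\epsilon$, all $t_k\le\bar\epsilon$, and (4) holds. Then Algorithm 2.1 is well defined, its iterates stay in $\mathcal N$, and the term $-Rh$ moves each pair by at most $\sigma_k/4$. Moreover, $\epsilon_k\to0$ and*
$$\sum_{k=K}^{K'-1}\epsilon_k\le c\,(T_{K'}-T_K)+o(1)\quad\text{as }K\to\infty,\text{ uniformly in }K'>K. \tag{7}$$

*Proof.* The infeasibility is bounded away from zero on the compact set of points of $\Omega$ with $\Delta/2\le\operatorname{dist}(x,\mathcal F)\le\Delta$. Let $\epsilon^*\in(0,1/2]$ be smaller than this bound. We reduce it finitely many times below. Suppose that $x^k\in\Omega$, $\operatorname{dist}(x^k,\mathcal F)<\Delta/2$ and $\epsilon_k,t_k\le\epsilon^*$.

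By Lemma 2.1,
$$|y^k-x^k|\le\beta\epsilon_k,\qquad \sum_i|\phi(y_i^k)|\le r\epsilon_k. \tag{8}$$
So $y^k\in\mathcal N$ and $|h(y^k)|\le c\epsilon_k$. With $\zeta^k=-h(y^k)-t_kh'(y^k)e(y^k)$, we have
$$x^{k+1}=y^k+t_ke(y^k)+R(y^k)\zeta^k,\qquad|\zeta^k|\le c(\epsilon_k+t_k). \tag{9}$$
After the move $t_ke$, the variable $w_l$ is at distance at least $(1-t_k)\varpi_l$ from its bounds. The last term of (9) changes it by at most $c\varpi_l\epsilon^*$. Hence $x^{k+1}\in\Omega$, and also $x^{k+1}\in\mathcal N$, if $\epsilon^*$ is small.

The linearization of $h$ at $y^k$ vanishes at $x^{k+1}$, so $|h(x^{k+1})|\le c(\epsilon_k+t_k)^2$. The term $-Rh$ moves a pair along its tangent line by at most $c\sigma_k\epsilon_k\le\sigma_k/4$. Since $|\nabla^2\phi(\xi)|=1/|\xi|$, this changes $\phi$ by at most $c\epsilon_k^2$. The term $t_kd$ changes $\phi$ by at most $ct_k$, because $\phi$ is Lipschitz. For small $\epsilon^*$ we obtain
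$$\epsilon_{k+1}\le r\epsilon_k+c\epsilon_k^2+ct_k\le0.95\,\epsilon_k+ct_k. \tag{10}$$

If $\bar\epsilon$ is small relative to $\epsilon^*$, then $\epsilon_{k+1}\le\epsilon^*$, and therefore $\operatorname{dist}(x^{k+1},\mathcal F)<\Delta/2$. The same conditions hold at $k=0$, so they hold for all $k$. Both $\epsilon_k\to0$ and (7) follow from (10). □

When $m=0$, the same estimates hold for every bounded run with $t_k\le1$. In that case, boundedness can replace A2 and the smallness conditions in what follows.

By (9) and Lemma 3.1,
$$\delta_k=-t_k\frac{\langle g_i(y^k),v^k\rangle}{1+\mu_k^2}+\alpha_k,\qquad|\alpha_k|\le c\,\sigma_k(\epsilon_k+t_k). \tag{11}$$

## 5 Convergence to Optimality

We assume the conditions of Theorem 4.1. The sequences $\{x^k\}$ and $\{y^k\}$ have the same compact set $\Lambda\subset\mathcal F$ of limit points. We first show that $f$ decreases along limits of the iteration. Then we determine the corners at which such a limit can remain.

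Define $Y(\tau)=y^k$ for $T_k\le\tau<T_{k+1}$. By (7)–(10),
$$|y^{K'}-y^K|\le c(T_{K'}-T_K)+o(1).$$
By the Arzelà–Ascoli argument, every sequence of indices tending to infinity has a subsequence $\{k_\nu\}$ for which $Y(T_{k_\nu}+\cdot)$ converges locally uniformly to a Lipschitz function $X:[0,\infty)\to\Lambda$. We call $X$ a *limit curve* and write
$$I_\nu(\tau)=\{k\ge k_\nu\mid T_k-T_{k_\nu}\le\tau\}.$$

**Lemma 5.1.** *The function $f$ is nonincreasing along every limit curve $X$. If it is constant along $X$, then $X$ is a constant $x^*$, which is weakly stationary with $\gamma=g(x^*)$.*

*Proof.* Let $\bar e(x)$ be $e(x)$ with the blocks of the pairs at the origin replaced by zero. By (9),
$$y^{k+1}-y^k=\big[t_ke(y^k)+y^{k+1}-x^{k+1}\big]+R(y^k)\zeta^k .$$
By (7) and (9), the functions $\tau\mapsto\sum_{k\in I_\nu(\tau)}\zeta^k$ have uniformly bounded variation on bounded intervals. Along a subsequence, they converge locally uniformly to a Lipschitz function $Z$. Since $R$ is uniformly continuous, the sums of $R(y^k)\zeta^k$ converge to $\int_0^\tau R(X)Z'$. So the sums of the bracketed terms converge to a Lipschitz function $V$, and
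$$X'=V'+R(X)Z'\quad\text{almost everywhere.}$$

We claim that $V'=\bar e(X)$ almost everywhere. For the block $w$, this holds because $e_w$ is continuous and Step 1 does not change $w$.

Consider a compact interval on which $X_i\ne0$. For large $\nu$, the corresponding steps of pair $i$ are all plain, and the slope at the first of them tends to zero. By (5), the total displacement of the pair in Step 1 tends to zero. Since $e_i$ is continuous away from $x_i=0$, we get $V_i'=e_i(X)$ on this interval.

Almost everywhere on the set where $X_i=0$, we have $X_i'=0$. There the $i$th block of $R(X)$ vanishes, so $V_i'=0$. This proves the claim.

Since $h(X)=0$, we have $h'(X)X'=0$. Lemma 3.1 now gives $Z'=-h'(X)\bar e(X)$ and
$$(f\circ X)'=\langle g(X),X'\rangle=\langle g(X),\bar e(X)\rangle\le-|\bar e(X)|^2 .$$
If $f\circ X$ is constant, then $\bar e(X)=0$ and $X'=0$ almost everywhere. Thus $X\equiv x^*$ and $\bar e(x^*)=0$, which is weak stationarity. □

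**Hypothesis R.** The limit curve along $\{k_\nu\}$ is a constant $x^*$, and $x_i^*=0$. We write $g_i(x^*)=(\gamma_a,\gamma_b)$.

**Lemma 5.2.** *Assume Hypothesis R. Let $\tau>0$ and $\bar\mu\ge0$, and suppose that $\gamma_a<0$ and $\gamma_a<\bar\mu\gamma_b$. Then, for large $\nu$, there is no $K\in I_\nu(\tau)$ such that $y_i^K$ is on side A and $\mu_K\le\bar\mu$.*

*Proof.* Let $K'$ be the last index of $I_\nu(\tau+2)$. Let $\eta_\nu$ be the maximum of $|y_i^k|$ and $|x_i^{k+1}|$ over this set of indices. Then $\eta_\nu\to0$. By (7) and (11), for large $\nu$ we have $|\alpha_k|\le\sigma_k/2$ and $\sum|\alpha_k|\le c\eta_\nu$ on this set.

We have $\gamma_a-\mu\gamma_b<0$ for all $\mu\in[0,\bar\mu]$. By continuity of $g$, there is $c_0>0$ such that
$$\delta_k\ge c_0t_k-|\alpha_k|>-\sigma_k/2$$
whenever $\nu$ is large, $k\in I_\nu(\tau+2)$, the pair is on side A and $\mu_k\le\bar\mu$. Such a step is plain, so the pair stays on side A and its slope does not increase.

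If an index $K$ as in the statement exists, all steps from $K$ to $K'$ are therefore of this type. By (5), $s_k\le2^{K-k}$ and
$$\sigma_{k+1}\ge\sigma_k+c_0t_k-|\alpha_k|-4\beta\,2^{K-k}\eta_\nu .$$
For large $\nu$ we have $T_{K'}-T_K\ge1$. Summation gives $\eta_\nu\ge\sigma_{K'}\ge c_0-c\eta_\nu$, which is impossible. □

M-stationarity will follow from either of two rules.

**B1.** The numbers of Newton steps satisfy $j_k\to\infty$.

**B2.** The step $t_k$ equals $\bar t_k$ or $\bar t_k/10$, according to an independent fair coin tossed after Step 3. The sequence $\{\bar t_k\}$ is fixed in advance, $\sum\bar t_k=\infty$, and $\bar t_k\log k\to0$.

**Lemma 5.3.** *Under B2, the following holds with probability one. For every pair, every integer $N\ge1$ and all large $K$, there are $N$ consecutive steps of that pair, none intermediate, whose indices satisfy $0\le T_k-T_K\le1$.*

*Proof.* We have $\delta_k=t_k\delta'+\delta''$, where $\delta'$ and $\delta''$ are known before the toss. By Theorem 4.1, $|\delta''|\le\sigma_k/4$. An intermediate step requires
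$$0<\sigma_k/4\le-t_k\delta'\le9\sigma_k/4,$$
and at most one of the two values of $t_k$ satisfies this. So, conditionally on the past, a block of $N$ steps contains no intermediate step with probability at least $2^{-N}$.

Consider $\lceil2^{N+1}\log K\rceil$ consecutive blocks starting at $K$. The probability that each contains an intermediate step is at most $K^{-2}$. The sum of their step lengths tends to zero, because $(\log K)\sup_{k\ge K}\bar t_k\to0$. The Borel–Cantelli lemma completes the proof. □

**Lemma 5.4.** *Assume Hypothesis R. Then $\gamma_a\gamma_b\ge0$. If $\gamma_b\le\gamma_a<0$, then $\gamma_a/\gamma_b\le\mu^*$. Under B1, or on the event of Lemma 5.3, the two components cannot both be negative.*

*Proof.* Suppose that $\gamma_a<0<\gamma_b$. By Lemma 5.2 with $\bar\mu=\mu^*$, the pair is on side B throughout $I_\nu(2)$ for large $\nu$. There $\langle g_i(y^k),v^k\rangle\ge\gamma_b/2$, so $\delta_k\le-c_0t_k+|\alpha_k|$ for some $c_0>0$. By Lemmas 2.1 and 3.2, Step 1 preserves the sign of $D$ and does not increase $|D|$. The mirror image of (6) gives
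$$|D(y_i^{k+1})|\le|D(y_i^k)|-c_0t_k+2|\alpha_k|$$
for consecutive indices in $I_\nu(2)$. Summation yields $0\le-c_0+o(1)$, a contradiction. By symmetry, $\gamma_a\gamma_b\ge0$.

Now let $\gamma_b\le\gamma_a<0$ and $\kappa=\gamma_a/\gamma_b$. Since $\gamma_b<\mu^*\gamma_a$, the mirror image of Lemma 5.2 puts the pair on side A throughout $I_\nu(2)$. Lemma 5.2 then shows that, for each $\bar\mu\in(0,\kappa)$ and large $\nu$,
$$\mu_k>\bar\mu\quad\text{for all }k\in I_\nu(2). \tag{12}$$
Hence $\kappa\le\mu^*$.

By Lemma 2.1, $\mu_k\le4^{-j_k}$, so B1 contradicts (12).

On the event of Lemma 5.3, choose $N$ with $2^{-N}<\bar\mu$, and take $N$ consecutive steps in $I_\nu(1)$ that are not intermediate. By (12), their sizes $\sigma_k$ are positive. None of them is crossing, because the pair stays on side A. So all are plain. By (5), the slope after them is at most $2^{-N}$, which contradicts (12). □

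**Theorem 5.1.** *Assume A1–A3 and the conditions of Theorem 4.1. Let $\Lambda^*$ be the nonempty set of minimizers of $f$ on $\Lambda$.*

1. *Every point of $\Lambda^*$ is C-stationary. If both multipliers of a pair at the origin are negative, the ratio of the smaller modulus to the larger is at most $3-2\sqrt2$.*
2. *Under B1, every point of $\Lambda^*$ is M-stationary. Under B2 the same holds with probability one, even if $j_k=1$ for all $k$.*
3. *Under A4, $f(x^k)$ converges and $\Lambda^*=\Lambda$. Thus items 1 and 2 apply to every limit point.*

*Proof.* Each $x^*\in\Lambda^*$ is the initial point of a limit curve. This curve stays in $\Lambda$, and $f$ does not increase along it. Hence $f$ is constant along it, and Lemmas 5.1, 5.3 and 5.4 give items 1 and 2.

Suppose that A4 holds and that $f(y^k)$ does not converge. Choose
$$\liminf f(y^k)<f_1<f_2<\limsup f(y^k),$$
where $f_1$ is not the value of $f$ at a weakly stationary point. There are indices $k_\nu<l_\nu$, tending to infinity, such that
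$$f(y^{k_\nu})\le f_1,\qquad f(y^k)>f_1\ \ (k_\nu<k\le l_\nu),\qquad f(y^{l_\nu})\ge f_2 .$$
Pass to a limit curve $X$ along $\{k_\nu\}$. Then $f(X(0))=f_1$ and $f\circ X\le f_1$. It follows that $T_{l_\nu}-T_{k_\nu}\to\infty$, and therefore $f\circ X\ge f_1$. By Lemma 5.1, $X(0)$ is weakly stationary, contrary to the choice of $f_1$. □

## 6 A Safeguard for the Feasibility Phase

An M-stationary point may have $\gamma_a=0>\gamma_b$. The iterates can approach it along the $a$-axis without ever overshooting. To exclude this, we keep radii $\varrho_l$, $l\ge1$, with initial values $2^{-l}\bar\varrho$, and we insert the following procedure after Step 1.

**Algorithm 6.1**

**Step 1.** Compute $g$ at the restored point. Execute Steps 2 and 3 once for each pair. They are written for side A and are mirrored for side B.

**Step 2.** Let $(g_a,g_b)$ be the block of the pair. If $g_b\ge\min\{0,2g_a\}$, leave the pair unchanged and skip Step 3. Otherwise, let its *level* be the least $l\ge1$ with $g_b<-2^{-l}$.

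**Step 3.** If the norm of the pair is at most $\varrho_l$, *reset* it: move it to the origin, assign it to side B, and halve $\varrho_l$.

The resulting point is $y^k$. An iteration with a reset needs a second factorization.

**Theorem 6.1.** *Assume A1–A4 and the conditions of Theorem 4.1, with $\bar\epsilon$ and $\bar\varrho>0$ sufficiently small. Then, for any choice of $j_k\ge1$, every limit point of the safeguarded algorithm is strongly stationary.*

*Proof.* Let $\chi_k$ be the total length of the resets at iteration $k$. The halving rule gives $\sum_k\chi_k\le2\bar\varrho$. Add $\chi_k$ to the definition of $\epsilon_k$. Then (8) still holds, and it is the only property of the restoration used in Theorem 4.1. Inequality (10) acquires the small, summable term $\chi_{k+1}$, so that theorem remains valid.

Since $\chi_k\to0$, pairs bounded away from the origin are eventually not reset. Hence Lemma 5.1 and item 3 of Theorem 5.1 remain valid. All limit curves are constant and weakly stationary.

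Suppose that Hypothesis R holds with
$$\gamma_b<0,\qquad\gamma_b\le\gamma_a. \tag{13}$$
Near $x^*$ we have $g_a>2g_b$, so the pair cannot be reset from side B to side A. The proof of Lemma 5.2 therefore applies to side B, with $\bar\mu=\mu^*$. We obtain the following statement.

(∗) *For each $\tau$ and large $\nu$, the pair is on side A throughout $I_\nu(\tau)$, and it is not reset there.*

We claim that only finitely many resets occur at each level $l$. Otherwise, by symmetry, some pair is reset infinitely often from side A to side B at level $l$. A limit curve along these iterations satisfies Hypothesis R with $\gamma_b\le-2^{-l}$ and $\gamma_b\le2\gamma_a$. These inequalities imply (13), and (∗) is contradicted. Thus each $\varrho_l$ stays bounded away from zero.

Now suppose that a limit point is not strongly stationary. By symmetry, Hypothesis R and (13) hold for some pair.

If $\gamma_b<2\gamma_a$, then, for large $\nu$, the pair reaches Step 3 at iteration $k_\nu$ with a bounded level. Its norm tends to zero, so it is reset. This contradicts (∗).

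Otherwise, $\gamma_a\le\gamma_b/2<\mu^*\gamma_b<0$. Since the pair is not reset, Lemma 5.2 applies to side A with $\bar\mu=\mu^*$. This also contradicts (∗). □

## 7 Failure under Summable Infeasibility

We return to the algorithm of [1]. For $0<\varepsilon\le1$, consider
$$\text{Minimize } a+b-\varepsilon w\quad\text{s.t.}\quad\phi(a,b)=0,\quad(a,b,w)\in\Omega_0, \tag{14}$$
where $\Omega_0=\{a^2+b^2\le4,\ 0\le w\le1\}$. The solution is $(0,0,1)$. Increasing $w$ is a feasible descent direction whenever $w<1$. By Lemma 2.1, Newton steps stay in $\Omega_0$.

Let $L=f+\lambda\phi$ and $\eta>0$. As in Lemma 2.1 of [1],
$$d_{tan}(y)=P_{\pi(y)}\big(y-\eta\nabla L(y,\lambda)\big)-y,\qquad\pi(y)=\{z\in\Omega_0\mid\langle\nabla\phi(y),z-y\rangle=0\}.$$
This direction does not depend on $\lambda$. At the corner we use the convention of Section 2.

A *Newton–Cauchy run* is a finite or infinite sequence in which $y^k$ is obtained from $x^k$ by one or more Newton steps, and $x^{k+1}=y^k+t_kd_{tan}(y^k)$ with $0\le t_k\le1$. Such Cauchy trial points are explicitly admitted in Algorithm 2.2 of [1].

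**Theorem 7.1.** *Let $c_\eta=\min\{0.8\eta,1\}$.*

1. *Every Newton–Cauchy run on (14) satisfies $|d_{tan}(y^k)|\ge c_\eta$. If $\sum|\phi(x^k)|\le E$, then $\sum t_k\le(6+50E)/(0.8c_\eta)$.*
2. *Fix the parameters and the initial multiplier of the algorithm of [1]. There exists $\varepsilon>0$ such that every Newton–Cauchy run of that algorithm on (14) with $w^0\le1/4$ satisfies $w^k\le1/2$ for all $k$. If the run is infinite, it converges to a feasible, nonstationary point.*

*Proof.* Let $\xi$ be the restored pair and $\hat v=v^k/|v^k|$. Since $\mu_k\le\mu^*$,
$$\langle(1,1),\hat v\rangle=\frac{1-\mu_k}{\sqrt{1+\mu_k^2}}\ge0.8 .$$
Either $\xi=0$, or its angle with $\hat v$ is at most $\pi/4$. So one can move from $\xi$ a distance at least $\sqrt2$ in the direction $-\hat v$ without leaving the disk. The set $\pi(y^k)$ is the product of a chord and $[0,1]$. Hence the pair component of $d_{tan}(y^k)$ is a positive multiple of $-\hat v$, of length at least $c_\eta$.

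The tangent step therefore decreases $a+b$ by at least $0.8c_\eta t_k$. Restoration increases it by at most $\sqrt2\beta|\phi(x^k)|\le50|\phi(x^k)|$. Since $|a+b|\le3$ on $\Omega_0$, item 1 follows.

For item 2, let $\Psi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)|\phi(x)|$. Since $d_{tan}\ne0$, Steps 6 and 7 of the algorithm of [1] give, at every completed iteration,
$$\Psi(x^k,\lambda^k,\theta_k)-\Psi(x^{k+1},\lambda^{k+1},\theta_k)\ge0.05\big(|\phi(x^k)|-|\phi(y^k)|\big)\ge0.05(1-r)|\phi(x^k)|. \tag{15}$$
In that algorithm, $|\lambda^k|\le M$ for $k\ge1$ and $\theta_k\in[0,1]$. Moreover,
$$0\le\theta_k-\min_{l\le k}\theta_l\le\omega_k,$$
where $\{\omega_k\}$ is a prescribed summable sequence. So the total variation of $\{\theta_k\}$ is at most $1+2\sum\omega_k$.

The values of $|L|$ and $|\phi|$ are bounded independently of $\varepsilon$ and of the run. Summing (15) by parts gives $\sum|\phi(x^k)|\le E$, with $E$ independent of both. Since $0\le w^{k+1}-w^k\le\eta\varepsilon t_k$, item 1 gives $w^k\le1/2$ for small $\varepsilon$. Finally, an infinite run has finite length, because $\sum t_k$ and $\sum|\phi(x^k)|$ are finite. Its limit is feasible and has $w\le1/2$. □

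Item 1 uses no merit function. It applies to every acceptance rule that forces summable infeasibility.

## 8 Some Insight from Examples

First, the constant in Theorem 5.1 is sharp. In particular, item 2 of that theorem fails without a rule such as B1 or B2.

**Proposition 8.1.** *Let $m=q=0$, $p=1$ and $f=-\kappa a-b$, with $0<\kappa<3-2\sqrt2$. There is a run of Algorithm 2.1, with $j_k=1$ and $1/(6(k+1))\le t_k\le1/(k+1)$, that converges to the origin. The origin is not M-stationary.*

*Proof.* Let $\Theta(s^*)=\kappa$ and fix $\bar s\in(s^*,\min\{1,2s^*\})$. We construct points $y^k$ on side A such that
$$s^*<s_k\le\bar s,\qquad D(y^k)\le(3/4)^kD(y^0),\qquad\sigma_k=\frac{\mu_k-\kappa}{3(k+1)}. \tag{16}$$
Take $s_0$ so close to $s^*$ that $(3/4)^kD(y^0)\le(\Theta(\bar s)-\kappa)/(3(k+1))$ for all $k$. By (2) and homogeneity, $y^0=\Gamma(x^0)$ for some $x^0$.

Given $y^k$, let $\delta$ decrease from $-\sigma_k/2$ towards the value at which $D(y^k+\delta v^k)=0$. By (6), this value exceeds $-2\sigma_k$, and $0<D(y^k+\delta v^k)\le\frac34D(y^k)$ before it is reached. The slope of $\Gamma(y^k+\delta v^k)$ varies continuously from at most $s_k/2<s^*$ towards $1$.

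Choose a subinterval on which this slope goes from $s^*$ to $\bar s$ and stays between them. For the point $\Gamma(y^k+\delta v^k)$, the quantity $\sigma-(\mu-\kappa)/(3(k+2))$ is positive at the first end. It is nonpositive at the second end, because $\sigma\le D$. A zero of this quantity defines $\delta_k$ and gives (16) for $k+1$.

The corresponding step length is $t_k=|\delta_k|(1+\mu_k^2)/(\mu_k-\kappa)$, which lies in the stated range. By (16), the run converges to the origin, where the multipliers are $(-\kappa,-1)$. □

Second, strong stationarity can fail without the safeguard. For $f=a^2/2-b$, $x^0=(1,0)$ and $t_k\le1/2$, the iterates stay on the $a$-axis. They converge to the origin, where the multipliers are $(0,-1)$.

Third, corner turning depends on the scaling (3). Minimize $a-b$ subject to $\phi(a,b)=0$ and $w=5^{1/4}(a+b)$, using the Euclidean Newton and Cauchy steps for the two equations together. On the plane defined by the second equation, the inner product is
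$$aa'+bb'+\sqrt5\,(a+b)(a'+b').$$
Let $\mu=\Theta(2)=7-3\sqrt5$. The vectors $(1,-2)$ and $(1,-\mu)$ are orthogonal for this product. Hence the Newton step maps $(-1,0)$ to $\frac{\mu}{2-\mu}(1,-2)$, and a Cauchy step leads back to $(-1,0)$. By homogeneity, the iteration with any constant step $t$ has a fixed point at distance $O(t)$ from the origin. The origin is not even C-stationary.

Finally, Theorem 7.1 is compatible with the experiment in [1], since that algorithm also allows steps other than Cauchy steps. For the objective $3a+b$ used there, the Lagrangian with $\lambda=-(4-\sqrt6)$ is nonnegative and vanishes exactly on a ray of the curve $d_{tan}=0$. Its exact minimization on a tangent line that meets this ray lands on the curve. This is one possible explanation of the observed behavior.

## 9 Final Remarks

For smooth constraints, summable infeasibility is a central tool of IR theory, and $d_{tan}\to0$ is the goal. For Fischer–Burmeister constraints with Newtonian restoration and Cauchy steps, the first can prevent convergence and the second can be unattainable. Stationarity comes instead from the way restoration treats points that overshoot a corner.

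The results have three limitations. The method starts near the feasible set, so a preliminary feasibility phase is needed in general. Assumption A3 is essential to our proof, since it makes the multiplier estimate continuous at the corners. We also prove no rate of convergence and report no computations, and vanishing steps are likely to be slow. It remains open whether thorough minimization of the nonsmooth Lagrangian on the tangent set can give the same conclusions with steps bounded away from zero.
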